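# Short Facet Proofs for Network Design with Multicast Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the polyhedron of the capacitated network design problem in which each commodity must connect a set of terminals. Bienstock and Bley stated that, in a biconnected graph, every non-trivial facet of the capacity polyhedron of a single edge yields a facet of this polyhedron. They described their proof as technical and omitted it.

We give a short, self-contained proof that needs only two-edge-connectivity. Its idea is to let every commodity use all the other edges of the graph, so that nothing has to be rerouted.

We also derive their theorem on the facets of a single commodity from a pair of inclusions, and give short proofs of their two results on graph partitions with suitably connected parts.

**Keywords:** Capacitated Network Design, Steiner Tree Packing, Facets

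**Mathematics Subject Classification:** 90C11, 90C27, 90C57

## 1 Introduction

In this paper we consider networks that carry multicast commodities. Each commodity selects an edge set that connects its terminals and places its full demand on every selected edge. Each edge must then be given an integer capacity that covers its load. Cutting planes for this problem come from small subproblems, and one wants to know whether facets of the subproblems remain facets of the polyhedron $\mathcal P_u$ of the whole problem.

Bienstock and Bley [BB00] give two main results of this kind. Their Theorem 4.3 transfers the facets of a single commodity, and is proved by listing affinely independent vectors. Their Theorem 5.3 transfers the non-trivial facets of a single edge when the graph is biconnected. We take the latter as the main theorem, since it couples routing with capacity, but we prove both. The proof of Theorem 5.3 is omitted in [BB00], and we know of no published one, so a line-by-line comparison is not possible for that theorem.

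Similar transfer results are known for neighbouring models. The closest is due to van Hoesel, Koster, van de Leensel and Savelsbergh [vHKvdLS02], who give conditions under which edge capacity inequalities define facets when each commodity is routed on one path. Grötschel, Martin and Weismantel [GMW96] lift Steiner tree facets to the packing problem with fixed capacities. For unicast flows, cuts and partitions are treated by Agarwal [Aga06] and by Raack, Koster, Orlowski and Wessäly [RKOW11]; see [AG17] for a survey. We use none of these results.

Our ingredients are familiar. Lemma 3.1 is a folklore form of the indirect method for proving facets [NW88], and a general treatment of dimensions under projection is in [BO98]. Installing enough capacity for all demands at once is taken from the proof of Theorem 4.1 in [BB00]. Working with the full edge set and its one-edge deletions is customary for connectivity polytopes, see [GM90]. Our contribution is to show how little else is needed. The proofs construct no paths or trees, list no affinely independent vectors, and use no information about the coefficients of a facet. The proof of the main theorem does not even need the dimension of $\mathcal P_u$.

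Section 2 fixes the notation. Section 3 contains the lemma and the single-commodity theorem. Section 4 proves the main theorem from the lemma alone. Finally, Section 5 applies the same argument to graph partitions.

## 2 The Problem

Let $G=(V,E)$ be a connected graph, possibly with parallel edges, and let $\mathcal N=\{1,\dots,N\}$ with $N\ge1$. Commodity $k\in\mathcal N$ has a terminal set $T^k\subseteq V$ and a demand $d^k\in\mathbb Q^+$. The capacity
$$M:=\Big\lceil\sum_{k\in\mathcal N}d^k\Big\rceil$$
suffices on any edge, whatever the routing.

We call a graph *two-edge-connected* if it is connected and stays connected after the deletion of any one edge. This includes the one-vertex graph and all biconnected graphs (which, as usual, have at least three vertices).

**Definition 2.1** *A set $S\subseteq E$ is a **spanner** for $T$ if $T$ lies in one component of $(V,S)$. An inclusion-minimal spanner is a **Steiner tree**. The convex hulls of the incidence vectors of these two families are $SP(G,T)$ and $SP^*(G,T)$, respectively.*

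**Definition 2.2** *A **solution** is a pair $(y,x)\in\mathbb Z_+^E\times\{0,1\}^{E\times\mathcal N}$ such that each $x^k$ is the incidence vector of a spanner for $T^k$, and*
$$\sum_{k\in\mathcal N}d^kx^k_e\le y_e\qquad\text{for all }e\in E.$$
*The convex hull of all solutions is $\mathcal P_u$. The convex hull of the solutions in which every spanner is a Steiner tree is $\mathcal P_u^*$.*

The solutions are exactly the integer points of the undirected cut model in [BB00, Formulation 3.1]. Both hulls are polyhedra, since each is the sum of a polytope and the cone $\mathbb R_+^E\times\{0\}$. An inequality in some of the variables is always read with coefficient zero on the others.

## 3 Basic Polyhedral Results

We say that a coordinate is *free* on a set if the set contains two points that differ in this coordinate and in no other.

**Lemma 3.1** *Let $P$ be a polyhedron and let $\pi$ be a projection that deletes $m$ coordinates. Suppose that an inequality defines a facet $\hat F$ of $\pi(P)$, and let $F=P\cap\pi^{-1}(\hat F)$ be the face that it defines in $P$. If every deleted coordinate is free on $F$, then $F$ is a facet of $P$.*

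**Proof.** The differences of points of $F$ span a space that contains $\ker\pi$, and $\pi(F)=\hat F$. By the rank–nullity formula,
$$\dim F=\dim\hat F+m=\dim\pi(P)+m-1\ge\dim P-1.$$
Moreover, $F\ne P$ because $\pi(F)\ne\pi(P)$. □

The next result comprises Theorems 4.1 and 4.3 of [BB00]. It is not needed in the later sections.

**Theorem 3.2** *Let either $P=\mathcal P_u$ and $Q^k=SP(G,T^k)$ for all $k$, or $P=\mathcal P_u^*$ and $Q^k=SP^*(G,T^k)$ for all $k$. Then*

*(i) $\dim P=|E|+\sum_{k\in\mathcal N}\dim Q^k$, and*

*(ii) an inequality that defines a facet of some $Q^k$ also defines a facet of $P$.*

**Proof.** Integer capacities of at least $M$ accommodate every routing, and taking convex hulls commutes with Cartesian products. Hence
$$[M,\infty)^E\times Q^1\times\dots\times Q^N\ \subseteq\ P\ \subseteq\ \mathbb R^E\times Q^1\times\dots\times Q^N.$$
The two outer sets have the same dimension, which gives (i). The inequality in (ii) is valid for $P$ by the second inclusion. Intersect all three sets with its hyperplane. In both outer sets this replaces the factor $Q^k$ by a facet of $Q^k$, so the common dimension drops by exactly one. □

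## 4 Edge Capacity Polytope

In this section we fix an edge $e\in E$ and consider its capacity constraint in isolation:
$$\mathcal P_Y:=\operatorname{conv}\Big\{(y_e,x_e)\in\mathbb Z_+\times\{0,1\}^{\mathcal N}\ \Big|\ \sum_{k\in\mathcal N}d^kx_e^k\le y_e\Big\}.$$
The facets given by $x_e^k\ge0$ and $x_e^k\le1$ are called *trivial*. Theorem 5.3 of [BB00] is the case of the following theorem in which $G$ is biconnected and the facet is non-trivial.

**Theorem 4.1** *Let $G$ be two-edge-connected. If an inequality defines a facet $\hat F$ of $\mathcal P_Y$ other than those given by $x_e^k\ge0$, $k\in\mathcal N$, then it defines a facet of $\mathcal P_u$.*

**Proof.** Let $\pi(y,x)=(y_e,x_e)$ and $F=\mathcal P_u\cap\pi^{-1}(\hat F)$. Extend each integer point $p$ of $\mathcal P_Y$ to a vector $\bar p$ by setting
$$y_f=M,\qquad x_f^k=1\qquad\text{for all }f\ne e,\ k\in\mathcal N.$$
Every commodity then uses $E$ or $E\setminus\{e\}$, so $\bar p$ is a solution. Conversely, every solution projects into $\mathcal P_Y$. Thus $\pi(\mathcal P_u)=\mathcal P_Y$.

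Fix $k\in\mathcal N$ and $f\ne e$. The facet $\hat F$ is the convex hull of its integer points and does not lie in the hyperplane $x_e^k=0$. It therefore contains an integer point $p$ with $x_e^k=1$. In $\bar p\in F$, commodity $k$ uses all of $E$. Since $G-f$ is connected, changing $x_f^k$ to $0$ in $\bar p$ gives another solution. So does changing $y_f$ to $M+1$. Both solutions project to $p$ and hence lie in $F$. Thus $x_f^k$ and $y_f$ are free on $F$, and Lemma 3.1 applies. □

**Remark 4.2** The exception for $x_e^k\ge0$ cannot be dropped. Let $G$ be a triangle with one commodity, whose terminals are the ends of $e$. Then $SP(G,T^1)$ has dimension $3$, so $\dim\mathcal P_u=6$. But $x_e^1=0$ forces the use of both other edges, so $x_e^1\ge0$ defines a face of dimension only $3$. There are also just two Steiner trees, so $\dim\mathcal P_u^*=4$.

The example shows that the assertions of [BB00] about $x_e^k\ge0$ in Corollary 4.4 and about $\mathcal P_u^*$ in Corollary 4.2 do not hold for all biconnected graphs. We use neither assertion.

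## 5 Graph-Partition Inequalities

Let $\{V_1,\dots,V_r\}$ be a partition of $V$, and let $D$ be the set of edges joining different parts. Shrinking each part to a vertex gives an instance with edge set $D$ and unchanged demands. In it, the terminals of commodity $k$ are the parts that meet $T^k$. Let $\hat{\mathcal P}_u$ be the convex hull of its solutions. The *dominants* $\mathcal{DP}_u$ and $\mathcal D\hat{\mathcal P}_u$ are obtained by adding the non-negative orthant to $\mathcal P_u$ and $\hat{\mathcal P}_u$.

The following theorem contains Theorem 7.2 and Corollary 7.3 of [BB00], without their assumption that the shrunken graph is two-connected. The idea of extending a solution while avoiding one edge inside a part appears in their proof of that corollary.

**Theorem 5.1**

*(i) If every $G[V_i]$ is connected, then an inequality that defines a facet of $\mathcal D\hat{\mathcal P}_u$ also defines a facet of $\mathcal{DP}_u$.*

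*(ii) If every $G[V_i]$ is two-edge-connected, then an inequality that defines a facet of $\hat{\mathcal P}_u$ also defines a facet of $\mathcal P_u$.*

**Proof.** Let $\pi$ keep the variables of the edges in $D$. Shrinking turns paths into walks, so $\pi$ maps solutions to solutions. Conversely, extend a solution $p$ of the shrunken instance to $\bar p$ by setting $y_f=M$ and $x_f^k=1$ for all $f\notin D$ and $k\in\mathcal N$. This is a solution because every part is connected. Hence $\pi(\mathcal P_u)=\hat{\mathcal P}_u$, and consequently $\pi(\mathcal{DP}_u)=\mathcal D\hat{\mathcal P}_u$. By Lemma 3.1, it remains to show that the deleted coordinates are free on the face $F$ defined by the inequality.

In case (i), increasing a deleted coordinate of any point of $F$ gives another point of $F$, by the definition of the dominant.

In case (ii), take any solution $p$ on the given facet, so that $\bar p\in F$. Let $k\in\mathcal N$ and $f\notin D$. Every part stays connected without $f$, so changing $x_f^k$ to $0$ in $\bar p$ gives another point of $F$. So does changing $y_f$ to $M+1$. □
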